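# Spurious Fixed Points and a Mod 2 Obstruction for Autonomous Continuous Time Reservoir Computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir computer that has embedded a source system is made autonomous by feeding back its scalar prediction. We ask whether the readout can be chosen so that the autonomous system converges to the copy of the source attractor from every initial state. We find two obstructions, valid for contracting reservoirs of any size with a bounded readout. The indices of the fixed points of the source must alternate when listed by observed value, and a framed bordism invariant in $\mathbb Z/2$, which we call the twist, must vanish. For observable sources and large linear reservoirs we prove that there are no other obstructions.

When one of the conditions fails, we determine the least number of spurious fixed points that can account for all the remaining trajectories. These points can be made unstable, so spurious attractors can always be avoided. We compute the answer for the Lorenz-63 system. We also show that the van der Pol oscillator, observed through $\xi-\dot\xi$, can be replicated without spurious dynamics when its parameter is below 2 and cannot when it is above 2.

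**Keywords:** Reservoir Computing, Generalised Synchronisation, Global Attractor, Framed Bordism

## 1. Introduction

### 1.1. Autonomous reservoir computers

A continuous time reservoir computer uses a signal $z(t)$ to drive a fixed system $\dot x=F(x,z)$ on $\mathbb R^N$. Hart [1] studied the case where $z(t)=\omega\phi^t(m)$ is a scalar observation of a source flow $\phi^t$. For the linear reservoir $F(x,z)=-Ax+Cz$, with $A$ symmetric positive definite, the state approaches $f\phi^t(m)$, where
$$f(m)=\int_0^\infty e^{-A\tau}C\,\omega\phi^{-\tau}(m)\,d\tau \tag{1}$$
is the generalised synchronisation (GS). If $f$ is an embedding, we can choose a readout $h$ with $hf=\omega$. The autonomous system
$$\dot x=X(x):=F(x,h(x)) \tag{2}$$
then contains a copy of the source.

The condition $hf=\omega$ leaves $h$ free on most of $\mathbb R^N$. Can this freedom be used to make *every* trajectory of (2) converge to the copy of the source attractor? If it cannot, how little spurious dynamics will suffice?

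One might expect that enough neurons always make this possible. A formula in [1] suggests otherwise. At a fixed point $m^*$ the GS equals $\omega(m^*)A^{-1}C$, so the fixed points land on a single line however large $N$ is. Every fixed point of (2) lies on the same line. We will see that this produces exactly two obstructions. One is elementary. The other comes from the Hopf map, and can occur for a source with only one fixed point.

Section 2 defines the obstructions and states the main result, Theorem 2.8. Section 3 proves the lower bound for nonlinear reservoirs, and Section 4 shows that linear reservoirs attain it. Section 5 treats two examples.

Earlier embedding theorems concern the driven system. Hart [1] embeds the fixed points. Global embeddings were obtained by Grigoryeva, Hart and Ortega [2] in discrete time and by Álvarez-López, Ortega and Rossmannek [3] in continuous time, and there is a parallel theory of observers [4]. Hart, Hook and Dawes [5] treat the autonomous system near the embedded source. Away from it, untrained attractors have been studied numerically [6]. Mastrogiuseppe and Ostojic [7] analyse the additional fixed points created by scalar feedback through a one-dimensional equation, and our first obstruction rests on the same reduction.

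That obstruction also resembles the parity interlacing property of linear control [8]. Homotopical necessary conditions for feedback stabilisation are due to Brockett, Coron and, for general compact sets, Kvalheim [9, 10, 11]. To our knowledge the twist, the sufficiency of the two conditions and the exact count are new.

## 2. Replicas of a Source System

### 2.1. Sources and replicas

**Definition 2.1.** (Source) A source is a smooth vector field $\mathcal V$ on $\mathbb R^q$, $q\ge2$, with flow $\phi^t$, together with a smooth function $\omega:\mathbb R^q\to\mathbb R$, such that:

1. There is a closed ball $B$ about $0$ with $\langle\mathcal V(m),m\rangle<0$ off its interior. For large $|m|$ we have $\mathcal V(m)=-m$ and $\omega(m)=0$.
2. The fixed points $m_1,\dots,m_k$ have invertible Jacobians $J_j$ and distinct values $s_j=\omega(m_j)$, numbered so that $s_1<\dots<s_k$.
3. $D\omega(m_j)v\neq0$ whenever $v$ is an eigenvector of $J_j$ with a positive eigenvalue.

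Any system pointing strictly into a smooth closed ball satisfies the first condition after a change of coordinates and a modification outside the ball. The *global attractor* $\mathcal A=\bigcap_{t\ge0}\phi^t(B)$ is the union of the bounded entire orbits. Here and below, entire means defined for all $t\in\mathbb R$.

**Definition 2.2.** (Observable) The source is observable if the functions $\omega\phi^{-\tau}$, $\tau\ge0$, separate the points of $\mathcal A$, and their derivatives at each $m\in\mathcal A$ have no common nonzero null vector in $\mathbb R^q$.

This is the usual hypothesis of embedding theorems. It holds for generic $\omega$ when the $J_j$ have simple spectrum [3].

**Definition 2.3.** (Replica) A reservoir $F\in C^1(\mathbb R^N\times\mathbb R,\mathbb R^N)$ is contracting if, in some linear coordinates, there is $c>0$ with $v^\top D_xF(x,z)v\le-c|v|^2$ for all $x,z,v$. A contracting reservoir and a bounded $C^1$ readout $h$ form a *replica* of the source if there is a $C^2$ embedding $f$ of a neighbourhood of $\mathcal A$ such that
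$$Df\,\mathcal V=F(f,\omega),\qquad hf=\omega,$$
and the linearised flow of (2) contracts the normal spaces $\mathbb R^N/\operatorname{im}Df(m)$, $m\in\mathcal A$, at a uniform exponential rate.

A fixed point of (2) outside $f(\mathcal A)$ is *spurious*. The replica has *defect $r$* if it has exactly $r$ spurious fixed points, all hyperbolic, and every trajectory converges either to $f(\mathcal A)$ or to one of them. It is *faithful* if it has defect $0$.

Let $\epsilon_j=\operatorname{sign}\det(-J_j)$ be the index of $m_j$. Put $\epsilon_0=\epsilon_{k+1}=-1$ and
$$g=\#\{0\le j\le k:\epsilon_j=\epsilon_{j+1}\}.$$
Thus $g=0$ exactly when the indices read $+,-,+,\dots,+$. In that case we say that they *alternate*.

### 2.2. The twist

A $C^1$ vector field $\Phi$ on $\mathbb R^d$ is *dissipative* if $\langle\Phi(\zeta),\zeta\rangle\le c'-c|\zeta|^2$ for some $c,c'>0$. Paths of such fields are always continuous in the local $C^1$ topology and have uniform constants.

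**Definition 2.4.** (Admissible) A dissipative field $\Phi(s,w)$ on $\mathbb R\times\mathbb R^p$ is admissible if its zeros are nondegenerate, they have distinct $s$-coordinates, and at each zero the segment
$$\text{from}\quad \partial_w\Phi=\begin{pmatrix}\ell\\ L\end{pmatrix}\quad\text{to}\quad\iota=\begin{pmatrix}0\\-I\end{pmatrix}$$
consists of injective matrices. The last condition says that the row $\ell$ annihilates no eigenvector of $L$ with a real nonnegative eigenvalue.

We number the zeros by increasing $s$, and give each the index $\operatorname{sign}\det(-D\Phi)$. There are two basic examples.

* For a dissipative field $X$ and a bounded function $h$, put $\Phi_{X,h}(s,x)=(h(x)-s,X(x))$. For a source, $\Phi_{\mathcal V,\omega}$ is admissible, with indices $\epsilon_j$.
* A *model* is a field $(\alpha(s),-w)$, where $\alpha(s)+s$ is bounded and $\alpha$ has simple zeros. Its indices alternate. Two models with equally many zeros are joined by a path of models: move the zeros into agreement and then interpolate.

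The *suspension* of $\Phi$ is $(\Phi(s,w),-z)$, with $z$ regarded as an extra $w$-variable. By suspending we may assume $d=p+1\ge4$.

We use the following facts from Pontryagin's theory [12]. A finite framed subset of $\mathbb R^d$ determines a point of the space $\Omega^dS^d$ of based maps $S^d\to S^d$, and a framed cobordism determines a path. Each component of this space has fundamental group $\pi_{d+1}(S^d)=\mathbb Z/2$. Twisting the framing along a curve by the generator of $\pi_1SO(d)$ adds the nonzero element. Finally, suspension $\pi_d(S^{d-1})\to\pi_{d+1}(S^d)$ is an isomorphism.

Let $\Phi_0,\Phi_1$ be admissible with the same sequence of indices, and frame their zeros by the derivatives. There are two natural paths between the resulting points of $\Omega^dS^d$.

1. Take the framed zero set of a dissipative homotopy from $\Phi_0$ to $\Phi_1$ that has $0$ as a regular value.
2. Move the $j$th zero of $\Phi_0$ to the $j$th zero of $\Phi_1$, for all $j$ and without collisions. Frame each strand by invertible matrices whose last $p$ columns follow the segments from $\partial_w\Phi_0$ to $\iota$ and from $\iota$ to $\partial_w\Phi_1$.

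The first path is unique up to homotopy because dissipative fields form a convex set. The second is unique up to homotopy because the space of ordered configurations in $\mathbb R^d$ is simply connected, and the first column of the framing ranges over an open half-space.

**Definition 2.5.** (Twist) Let $\nu(\Phi_0,\Phi_1)\in\mathbb Z/2$ be the difference of these two paths. If $\Phi_{X,h}$ is admissible with alternating indices, the *twist* of $(X,h)$ is $\nu(X,h)=\nu(\Phi_{X,h},\Phi_*)$, where $\Phi_*$ is a model with the same number of zeros.

The next lemma shows in particular that the choice of model does not matter.

**Lemma 2.6.**

1. $\nu(\Phi_0,\Phi_2)=\nu(\Phi_0,\Phi_1)+\nu(\Phi_1,\Phi_2)$, and $\nu$ is unchanged by suspension.
2. Let $\Phi_t$ be a dissipative path with admissible ends, whose zeros stay nondegenerate and keep distinct $s$-coordinates. For each zero, close the path $\partial_w\Phi_t$ with the two segments to $\iota$. This gives a loop in the space of injective $(p+1)\times p$ matrices, whose fundamental group is $\mathbb Z/2$. Then $\nu(\Phi_0,\Phi_1)$ is the sum of the classes of these loops. It vanishes if every $\Phi_t$ is admissible.
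3. Suppose that $\Phi_0,\Phi_1$ have the same zeros, agree near them, and satisfy $\nu(\Phi_0,\Phi_1)=0$. Then there is a smooth compactly supported $\Gamma_\theta$, $0\le\theta\le1$, vanishing near these zeros and for $\theta=0,1$, such that $(1-\theta)\Phi_0+\theta\Phi_1+\Gamma_\theta$ has no other zeros.

*Proof.* Both kinds of path are compatible with concatenation and suspension, which gives 1.

For 2, use $\Phi_t$ for the first path and the motion of its zeros for the second. The paths then differ only in their framings. Dropping the first column is a homotopy equivalence from either component of $GL_d$ to the injective matrices, so the formula follows. For an admissible path the segments to $\iota$ contract each loop.

For 3, let $Z$ be a large ball from which we remove small open balls about the $k$ zeros, on which the fields agree. The linear homotopy has no zeros on $\partial Z$ or outside the large ball. The space $Z$ is obtained from $\partial Z$ by attaching $k$ arcs and one $d$-cell. Since $\mathbb R^d\setminus\{0\}$ is simply connected, the nonvanishing homotopy on $\partial Z$ extends over the arcs. The obstruction to extending it over the cell is an element $o\in\pi_d(S^{d-1})$.

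Extend over the cell allowing zeros, with $0$ a regular value. The zero set consists of $k$ constant strands and a closed framed curve representing the suspension of $o$. Hence this suspension equals $\nu(\Phi_0,\Phi_1)=0$, so $o=0$. A nonvanishing extension therefore exists, and we take $\Gamma$ to be a smooth approximation to its difference from the linear homotopy. ∎

The following rule makes the twist computable.

**Proposition 2.7.** (Wall crossing) Let $(\mathcal V,\omega_0)$ and $(\mathcal V,\omega_1)$ be sources that order the fixed points in the same way, with alternating indices. Suppose that the positive eigenvalues of each $J_j$ are simple. Then $\nu(\mathcal V,\omega_1)-\nu(\mathcal V,\omega_0)$ is the number, modulo 2, of pairs $(j,\lambda)$ such that $\lambda>0$ is an eigenvalue of $J_j$ whose eigenvector $v$ satisfies
$$\big(D\omega_0(m_j)v\big)\big(D\omega_1(m_j)v\big)<0 .$$

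*Proof.* Apply Lemma 2.6(2) to the linear path $\omega_t$, and put $\ell_t=D\omega_t(m_j)$. Up to positive rescaling, the $j$th loop bounds the disc of matrices
$$\begin{pmatrix}\ell_t\\ J_j-\lambda I\end{pmatrix},\qquad 0\le t\le1,\quad 0\le\lambda\le\infty .$$
This disc meets the non-injective matrices once for each pair $(j,\lambda)$ in the statement. At such a point the kernel is $\mathbb Rv$. The derivatives in $t$ and $\lambda$, applied to $v$, are $(\dot\ell_tv,0)$ and $(0,-v)$. They span the two-dimensional cokernel, because $\dot\ell_tv\ne0$ and $\lambda$ is simple.

The intersections are therefore transverse. After row and column operations, a small loop about one of them is homotopic to $(e_1\cos\vartheta+e_2\sin\vartheta,e_3,\dots,e_{p+1})$, which is the generator. ∎

We can now state the main result. Regarding $\nu$ as $0$ or $1$, define
$$r_*=\begin{cases}g,&g>0,\\ 2\nu(\mathcal V,\omega),&g=0.\end{cases}$$

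**Theorem 2.8.**

(a) Every replica of a source has at least $g$ spurious fixed points, and every replica of defect $r$ has $r\ge r_*$.

(b) Suppose that the source is observable. Then there is $a_*>0$ with the following property. For every bounded sequence of distinct numbers $a_i\ge a_*$ there is $N_0$ such that, whenever $N\ge N_0$, $A$ is symmetric with eigenvalues $a_1,\dots,a_N$, and $C$ is orthogonal to no eigenvector of $A$, the reservoir $-Ax+Cz$ has a readout making it a replica of defect $r_*$. The embedding agrees with (1) on $\mathcal A$. The spurious fixed points are unstable, so almost every trajectory converges to $f(\mathcal A)$.

In particular, an observable source has a faithful replica if and only if its indices alternate and its twist vanishes.

**Remark 2.9.** The hypotheses on the reservoir in (b) hold almost surely if the $a_i$ are drawn independently from a density on a bounded interval in $[a_*,\infty)$, and $C$ is drawn independently from a density.

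## 3. Obstructions for Nonlinear Reservoir Systems

We first show that an autonomous reservoir, observed through its own readout, is never twisted. We then show that a faithful replica has the same twist as its source.

Let $F$ be contracting and let $h$ be bounded and $C^1$, so that $X$ is dissipative. Choose a bounded smooth function $\sigma$ equal to the identity near the closure of the range of $h$. By contraction, $F(\cdot,\sigma(s))$ has a unique zero $\gamma(s)$, and $\gamma$ is bounded and $C^1$. Put
$$\alpha(s)=h\gamma(s)-s .$$
The fixed points of $X$ are the points $\gamma(s)$ with $\alpha(s)=0$. At such a point $\gamma'=-(D_xF)^{-1}D_zF$, so
$$\det(-DX)=-\alpha'(s)\det(-D_xF),\qquad\text{where }\det(-D_xF)>0. \tag{3}$$

**Proposition 3.1.** If the fixed points of $X$ are nondegenerate, then $\Phi_{X,h}$ is joined to a model by a path of admissible fields.

*Proof.* Follow these three dissipative paths in turn, with $0\le t\le1$:
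$$\begin{aligned}
&\big(h(x)-s,\ F(x,(1-t)h(x)+t\sigma(s))\big),\\
&\big((1-t)h(x)+t\,h\gamma(s)-s,\ (1-t)F(x,\sigma(s))+t(\gamma(s)-x)\big),\\
&\big(\alpha(s),\ (1-t)\gamma(s)-x\big).
\end{aligned}$$
Along the first path the zeros do not move, and their Jacobians change by row operations. On $\ker\ell=\ker Dh$ the block $L$ acts as $D_xF$, which has no nonnegative eigenvalue.

Along the other two paths the second component is contracting in $x$, so $L$ has no nonnegative eigenvalue. This component vanishes exactly on a graph over $s$, and on that graph the first component equals $\alpha(s)$. The zeros of $\alpha$ are simple by (3). Hence all these fields are admissible. ∎

**Proposition 3.2.** For a faithful replica with $N>q$, the field $\Phi_{X,h}$ is joined to a suspension of $\Phi_{\mathcal V,\omega}$ by a path of admissible fields.

*Proof.* The fixed points of $X$ are the $f(m_j)$. Their Jacobians are block triangular, with one block conjugate to $J_j$ and one block whose eigenvalues have negative real part. Thus $\Phi_{X,h}$ is admissible.

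The fields $\Phi_{\mathcal V,\omega\phi^t}$ are all admissible. We may therefore replace $(f,\omega)$ by $(f\phi^t,\omega\phi^t)$ for a large $t$, and assume that $f$ is defined near $B$. Normal contraction persists near $\mathcal A$, and hence holds over $B$. Choose a smooth adapted metric on the normal bundle, in which the contraction is instantaneous, and an orthonormal frame. This gives $C^2$ coordinates on a tube
$$\mathcal T=B\times\{z\in\mathbb R^{N-q}:|z|\le\delta\},$$
in which
$$X=\big(\mathcal V(m)+O(|z|),\ S(m)z+o(|z|)\big),\qquad z^\top S(m)z\le-c|z|^2 .$$
We may take the coordinates to preserve orientation. By the disc theorem [13], an orientation preserving embedding of a neighbourhood of a convex body is carried, near the body, to the inclusion by a compactly supported isotopy of $\mathbb R^N$. Transporting $(X,h)$ by this isotopy preserves admissibility. So we may assume that $(m,z)$ are the standard coordinates.

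Put $X_0=(\mathcal V(m),-z)$. Let $B'$ be a ball slightly smaller than $B$, let $\delta$ be small, and put $\mathcal T'=B'\times\{|z|\le\delta/2\}$. On $\mathcal T$, every convex combination of $X$ and $X_0$ decreases $|z|$ exponentially, decreases $|m|$ outside the interior of $B'$, and equals $X_0$ where $z=0$.

Take a cutoff $\chi$ supported in the interior of $\mathcal T$ and equal to $1$ near $\mathcal T'$. Deform $X$ linearly to $X_1=\chi X_0+(1-\chi)X$. This creates no zeros. The normal blocks of the Jacobians remain stable, so eigenvectors with nonnegative eigenvalue are tangent to $\{z=0\}$, and admissibility is preserved. For both $X_0$ and $X_1$, every trajectory enters the interior of $\mathcal T'$, and all fixed and periodic points lie in $\mathcal A\times\{0\}$.

To join $X_1$ to $X_0$ we use the displacement homotopy, as in [11, 14]. Let $\Psi_i^t$ be the flow of $X_i$. Choose $R$ so large that both fields point into all spheres of radius at least $R$, and these spheres enclose $\mathcal T$. Choose $T$ so that both maps $\Psi_i^T$ send $\{|x|\le R\}$ into $\mathcal T'$. Let $\tau\ge0$ be smooth and compactly supported, zero near $\mathcal A\times\{0\}$, and equal to $T$ on $\{|x|\le R\}\setminus\mathcal T'$. Put
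$$X_i^t(x)=\int_0^1X_i\big(\Psi_i^{\,ut\tau(x)}(x)\big)\,du .$$
This equals $X_i(x)$ where $t\tau=0$, and $(\Psi_i^{t\tau}(x)-x)/(t\tau)$ elsewhere. It therefore has no new zeros.

The segment from $X_0^1$ to $X_1^1$ has no new zeros either. On $\mathcal T'$ the two fields coincide. On $\{|x|\le R\}\setminus\mathcal T'$ their convex combinations have the form $(x'-x)/T$ with $x'\in\mathcal T'$. For $|x|\ge R$ both point inwards.

We have joined $X_1$ to $X_0$ without changing anything near the zeros. Finally deform $h$ linearly to $\omega(m)$. The two agree on $B\times\{0\}$, so this path is admissible too. ∎

*Proof of Theorem 2.8(a).* In any replica, $f(m_j)$ is a nondegenerate fixed point of index $\epsilon_j$ at which $h=s_j$. By (3), $\alpha(s_j)=0$ and $\alpha'(s_j)$ has sign $-\epsilon_j$. Also $\alpha$ is positive near $s_0:=-\infty$ and negative near $s_{k+1}:=+\infty$. If $\epsilon_j=\epsilon_{j+1}$, it follows that $\alpha$ vanishes in $(s_j,s_{j+1})$. This gives $g$ spurious fixed points.

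Now suppose that $g=0$ and $\nu(\mathcal V,\omega)=1$, and that the replica has defect $r$. Then $k$ is odd. The number $k+r$ of zeros of $\alpha$ is also odd, since they are simple. So $r$ is even. If $r=0$, append a decoupled neuron $\dot x=-x$ to ensure $N>q$. Propositions 3.1 and 3.2 and Lemma 2.6 then give $\nu(\mathcal V,\omega)=0$, a contradiction. ∎

## 4. Optimal Readouts for Linear Reservoir Systems

We now prove Theorem 2.8(b). Until Section 4.5 we assume that the source is observable and that $r_*=0$.

If the readout had a memory of its own, it could run a copy of the source there and drive the reservoir with it. It has no such memory, so we store the copy in the fed back signal, as the amplitudes of fast oscillations. The phases of these oscillations have to come from the motion of the reservoir, so the memory is lost when the reservoir comes to rest. The two topological conditions allow it to be switched off without creating new dynamics.

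### 4.1. A local readout

After a linear change of coordinates, the neurons obey $\dot x_i=-a_ix_i+y$, where $y$ is the input. Let $a_*$ exceed the exponential growth rates of the first three derivatives of $\phi^{-\tau}$. Then the components $f_i$ of (1) are $C^3$.

We single out the first $n$ neurons and write
$$Y=(x_1,\dots,x_n),\qquad \dot Y=-\bar AY+\bar Cy,\qquad \bar f=(f_1,\dots,f_n).$$
Put $e=\bar A^{-1}\bar C=(1/a_1,\dots,1/a_n)$ and $K=\bar f(\mathcal A)$. By Lemma A.1 we can fix $n\ge2$ so that $\bar f$ embeds a neighbourhood of $\mathcal A$ and
$$K\cap\mathbb Re=\{s_1e,\dots,s_ke\}. \tag{4}$$

On a small bounded neighbourhood $U$ of $K$, let $\bar f(\pi(Y))$ be the nearest point to $Y$ of the embedded neighbourhood. Shrinking $U$, extend $\pi$ to a compactly supported $C^2$ map $\mathbb R^n\to\mathbb R^q$. Put
$$h_0=\omega\pi,\qquad \eta=Y-\bar f(\pi(Y)).$$
In $U$ the vector $\eta$ is orthogonal to the image of $D\bar f(\pi)$. With input $y=h_0(Y)$ we have $\dot Y=D\bar f(\pi)\mathcal V(\pi)-\bar A\eta$, and hence
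$$\tfrac{d}{dt}|\eta|^2=-2\eta^\top\bar A\eta\le-2a_*|\eta|^2. \tag{5}$$
So an entire solution that stays in $U$ has $\eta=0$, and has the form $\bar f\phi^t(m)$ with $m\in\mathcal A$.

### 4.2. A family of controllers

A *controller* is a pair $(u,G)$ of $C^1$ maps on $\mathbb R^n\times\mathbb R^p$. It defines the system
$$\dot Y=-\bar AY+\bar Cu(Y,w),\qquad\dot w=G(Y,w). \tag{6}$$
Its *reduced field* is $\Phi(s,w)=(u(se,w)-s,\,G(se,w))$. Zeros $(s,w)$ of $\Phi$ correspond to fixed points $(se,w)$ of (6), and nondegenerate zeros correspond to nondegenerate fixed points. Put $\hat K=K\times\{0\}$.

**Lemma 4.1.** There are $p\ge3$, $\kappa\ge1$, a neighbourhood $\mathcal N\subset U\times\mathbb R^p$ of $\hat K$, and a $C^1$ family of controllers $(u_\theta,G_\theta)$, $0\le\theta\le1$, with $u_\theta$ and $G_\theta+\kappa w$ uniformly bounded, such that:

1. $(u_\theta,G_\theta)=(h_0,-\kappa w)$ on $\mathcal N$, and $G_1=-\kappa w$ everywhere.
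2. For $\theta=0$, every bounded entire solution of (6) lies in $\hat K$.
3. For each $\theta$, the only bounded entire solutions with $Y$ constant are the points $(s_je,0)$.

*Proof. Step 1: the controller at $\theta=0$.* Take $p=q$ for now, and write $m=\pi(Y)+w$. The *free* controller
$$u=\omega(m),\qquad G=\mathcal V(m)-D\pi(Y)\big(-\bar AY+\bar C\omega(m)\big)$$
makes $m$ follow the source. Both $u$ and $G+w$ are bounded. The function $W=|Y-\bar f(m)|^2$ satisfies $\dot W\le-2a_*W$.

By Lemma A.2, for large $\kappa$ the *static* controller $(h_0,-\kappa w)$ satisfies $\dot W\le-cW$ near $\hat K$. There the two controllers agree on $\{W=0\}$. Let $\chi$ be a cutoff supported in this region and equal to $1$ near $\hat K$. Blend the static and free controllers with weights $t\chi$ and $1-t\chi$, where $0\le t\le1$.

For every blend, $W$ decays exponentially, and on $\{W=0\}$ the variable $m$ follows the source. So all bounded entire solutions lie in $\hat K$, and the fixed points are the $(s_je,0)$. The quadratic part of the inequality for $\dot W$ shows that the kernel of the Jacobian at such a point is tangent to $\{W=0\}$. On that tangent space the Jacobian is conjugate to $J_j$, so the point is nondegenerate. With $\ell=D\omega(m_j)$ and $b=D\pi(s_je)\bar C$, we have
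$$\partial_w\Phi=\begin{pmatrix}(1-t)\ell\\(1-t)(J_j-b\ell)-t\kappa I\end{pmatrix}.$$
By Definition 2.1, the reduced fields are therefore admissible.

At $t=0$ the reduced field is
$$\big(\omega(m)-s,\ \mathcal V(m)-D\pi(se)\bar C(\omega(m)-s)\big),\qquad m=\pi(se)+w .$$
Scaling $\pi$ to zero in this formula joins it to $\Phi_{\mathcal V,\omega}$ through admissible fields.

Now take $t=1$. Subtract $(\kappa-1)\chi_\infty(w)w$ from $G$, where the cutoff $\chi_\infty$ equals $1$ near infinity and vanishes on a ball outside which $\langle G,w\rangle<0$. If $q=2$, append a variable obeying $\dot w_3=-\kappa w_3$. These changes do not affect the bounded entire solutions or the twist. Call the resulting controller $(u_0,G_0)$, and its reduced field $\Phi_0$.

*Step 2: the homotopy.* Near $(s_j,0)$ we have $\Phi_0=(h_0(se)-s,-\kappa w)$, with index $\epsilon_j$. So the slope of $h_0(se)-s$ at $s_j$ has sign $-\epsilon_j$. The indices alternate, so we can modify this function on a compact set away from the $s_j$ to obtain a function $\alpha$ with no other zeros. By (4), there is a bounded $u_1(Y)$ that equals $h_0$ near $K$ and satisfies $u_1(se)=s+\alpha(s)$. Put $G_1=-\kappa w$.

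The reduced field $\Phi_1=(\alpha,-\kappa w)$ is a model up to scaling, and it agrees with $\Phi_0$ near the zeros. The twist of the source vanishes, so $\nu(\Phi_0,\Phi_1)=0$. Let $\Gamma_\theta$ be given by Lemma 2.6(3). Using (4) again, extend it from $\mathbb Re\times\mathbb R^p$ to $\mathbb R^n\times\mathbb R^p$, with compact support disjoint from $\hat K$ and with $\Gamma_0=\Gamma_1=0$. Put
$$(u_\theta,G_\theta)=(1-\theta)(u_0,G_0)+\theta(u_1,G_1)+\Gamma_\theta .$$
Properties 1 and 2 hold, and the only zeros of the reduced fields are the $(s_j,0)$.

*Step 3: a perturbation.* Choose open neighbourhoods $\mathcal N\Subset\mathcal N'$ of $\hat K$ such that property 1 holds near $\overline{\mathcal N'}$. A uniformly small perturbation that keeps property 1 on $\mathcal N$ creates no zeros of the reduced fields. It also keeps property 2. Indeed, by Lemma A.3 its bounded entire solutions for $\theta=0$ lie in $\mathcal N$, and then (5) and $\dot w=-\kappa w$ put them in $\hat K$. For all such perturbations and all $\theta$, the bounded entire solutions lie in one open ball $\mathcal B$.

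By a first perturbation of this kind, make $G_\theta$ smooth while keeping it equal to $-\kappa w$ on $\overline{\mathcal N'}$, and make $u_\theta$ smooth outside $\overline{\mathcal N'}$. Next add $\chi'P(w)$ to $u_\theta$. Here $P$ is a small polynomial of degree at most $p+2$, and $\chi'$ is a compactly supported cutoff equal to $0$ on $\mathcal N$ and to $1$ on $\mathcal B\setminus\mathcal N'$. Put
$$O=\{(\theta,s,w):(se,w)\in\mathcal B\setminus\overline{\mathcal N'},\ G_\theta(se,w)\ne0\},\qquad\mathcal L=G_\theta(se,w)\cdot\partial_w .$$
At each point of $O$ the map $P\mapsto(\mathcal L^iP)_{0\le i\le p+2}$ is onto $\mathbb R^{p+3}$. To see this, use the powers of an affine function that vanishes at the point and has nonzero $\mathcal L$-derivative there. Since $\dim O=p+2$, parametric transversality [13] shows that for almost every $P$ the $p+3$ functions $\mathcal L^i(u_\theta-s)$ have no common zero in $O$. Fix such a $P$.

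A bounded entire solution with constant $Y$ has $Y=se$ and $u_\theta\equiv s$, so it avoids $O$. If it meets $\{G_\theta=0\}$, it is at a zero of the reduced field. In either case it stays in $\overline{\mathcal N'}$. Hence $\dot w=-\kappa w$, so $w=0$, and the solution is some $(s_je,0)$. ∎

### 4.3. Switching off the memory

For $l<n$ put $\varphi_l=Y_l-Y_n$ and $b_l=a_nY_n-a_lY_l$. Then $\dot\varphi_l=b_l$ for every input. The function $\beta=\sum_{l<n}b_l^2$ vanishes exactly on $\mathbb Re$. If it vanishes during a time interval, then $\varphi_1$ is constant there, and hence so is $Y$.

We record recent motion in a new variable $\rho$. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<\delta<1$ let $\theta(\rho)=\vartheta(\log\rho/\log\delta)$ when $\rho>0$, and $\theta(\rho)=1$ otherwise. Thus $\theta=1$ for $\rho\le\delta^2$ and $\theta=0$ for $\rho\ge\delta$. Consider the system
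$$\dot Y=-\bar AY+\bar Cu_{\theta(\rho)},\qquad\dot\rho=\beta(Y)-\rho,\qquad\dot w=G_{\theta(\rho)}. \tag{7}$$

**Lemma 4.2.** For small $\delta$, every bounded entire solution of (7) has $(Y,w)\in\hat K$.

*Proof.* These solutions are bounded and Lipschitz uniformly in $\delta$. They satisfy
$$\rho(t)=\int_0^\infty e^{-\tau}\beta(Y(t-\tau))\,d\tau .$$
Since $\dot\rho\ge-\rho$, we have the one-sided bound $\dot\theta\le\|\vartheta'\|_\infty/|\log\delta|$.

Take a locally uniform limit of such solutions as $\delta\to0$. By Helly's selection theorem, we may assume that the functions $\theta$ converge pointwise to a *nonincreasing* function $\theta(t)$. The limit solves (6) with the controller $(u_{\theta(t)},G_{\theta(t)})$. If $\theta\equiv0$, it lies in $\hat K$ by Lemma 4.1(2).

Otherwise $\theta(t_0)>0$ for some $t_0$. The approximating solutions then have $\rho(t_0)<\delta$, so the limit has $\rho(t_0)=0$. Hence $\beta=0$, and $Y$ is constant, on $(-\infty,t_0]$. Every limit of time translates towards $-\infty$ is a bounded entire solution for the constant parameter $\theta(-\infty)$, with $Y$ constant. By Lemma 4.1(3), it follows that $(Y,w)\to(s_je,0)$ as $t\to-\infty$.

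For very negative times the solution is therefore in $\mathcal N$, where $\dot w=-\kappa w$. Boundedness gives $w=0$ at those times. The solution is thus the fixed point $(s_je,0)$, and lies in $\hat K$.

By Lemma A.3, for small $\delta$ all bounded entire solutions have $(Y,w)\in\mathcal N$, and hence $(Y,w)\in\hat K$. ∎

Fix such a $\delta$.

### 4.4. Storing the memory in the signal

Put $\varphi_n=\rho$, $b_n=\beta-\rho$ and $\Sigma=\sum_{l\le n}b_l^2$. On $\{\rho\ge\delta^2\}$ the function $\Sigma=\beta+(\beta-\rho)^2$ is bounded away from zero. On $\{\rho\le\delta^2\}$ we have $G_{\theta(\rho)}+\kappa w=0$. Hence
$$v=(G_{\theta(\rho)}+\kappa w)/\Sigma,$$
taken to be $0$ for $\rho\le\delta^2$, is a $C^1$ function. For a large number $\Omega$ and $1\le i\le p$ put
$$\psi_i=\sqrt2\sum_{l=1}^nb_l\cos\big(\Omega^{(i-1)n+l}\varphi_l\big),\qquad H(Y,\rho,w)=u_{\theta(\rho)}+v\cdot\psi .$$
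Since $|\psi_i|\le\sqrt{2n\Sigma}$, there is a constant $R\ge\sup|\omega|$, independent of $\Omega$, with $|H|\le R$. Also $H=h_0(Y)$ whenever $(Y,w)\in\mathcal N$.

Consider the following system, which has the single input $y$:
$$\dot Y=-\bar AY+\bar Cy,\qquad\dot\rho=\beta(Y)-\rho,\qquad\dot w=-\kappa w+y\,\psi(Y,\rho). \tag{8}$$
Choose $\varrho>0$ so that $\mathcal N$ contains the $3\varrho$-neighbourhood of $\hat K$.

**Lemma 4.3.** For large $\Omega$, the bounded entire solutions of (8) keep $(Y,w)$ within distance $\varrho$ of $\hat K$ in both of the following cases:

1. $y=H(Y,\rho,w)$;
2. $y=\omega\phi^t(m)$ with $m\in\mathcal A$.

*Proof.* The solutions, and the functions $b_l$ along them, are bounded and Lipschitz uniformly in $\Omega$. For any frequency $\Omega'$,
$$b_l\cos(\Omega'\varphi_l)=\frac1{\Omega'}\frac d{dt}\sin(\Omega'\varphi_l). \tag{9}$$
In case 2 we have $Y\in K$ and $w(t)=\int_0^\infty e^{-\kappa\tau}(y\psi)(t-\tau)\,d\tau$. The inputs are uniformly Lipschitz, so integration by parts gives $w=O(1/\Omega)$.

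In case 1 we claim that, as functions of time,
$$\psi_i\rightharpoonup0,\qquad\psi_i\psi_{i'}-\delta_{ii'}\Sigma\rightharpoonup0$$
weak-$*$ as $\Omega\to\infty$, where $\delta_{ii'}$ is the Kronecker symbol. The first limit follows from (9). For the second, expand the product and test against a smooth compactly supported function. In a term with two different frequencies, integrate the faster factor by parts. The result is bounded by a constant times the ratio of the frequencies, which is at most $1/\Omega$. A term with equal frequencies is $b_l^2+b_l\cdot b_l\cos(2\Omega'\varphi_l)$, and its second part tends weakly to zero by (9). This proves the claim.

Along a locally uniformly convergent sequence of solutions, $u_{\theta(\rho)}$ and $v$ converge locally uniformly. Therefore
$$y\rightharpoonup u_{\theta(\rho)},\qquad y\psi\rightharpoonup\Sigma v=G_{\theta(\rho)}+\kappa w .$$
The limit solves (7), and the result follows from Lemmas 4.2 and A.3. ∎

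Fix such an $\Omega$. The remaining neurons will now compute $\rho$ and $w$, by the Stone–Weierstrass argument of Boyd and Chua [15].

*Proof of Theorem 2.8(b) when $r_*=0$.* Let $\mathcal U$ be the closed ball of radius $R$ in $L^\infty(-\infty,0)$. It is compact and metrisable in the weak-$*$ topology. For $y\in\mathcal U$, system (8) has a unique bounded solution on $(-\infty,0]$, given by three successive convolutions.

The values $\rho(0)$ and $w(0)$ are continuous functions of $y\in\mathcal U$. Indeed, weak-$*$ convergence of inputs gives bounded pointwise convergence of $Y$, and then of $\rho$ and $\psi$. So $e^{\kappa t}\psi$ converges in $L^1(-\infty,0)$, and its pairing with $y$ converges.

The continuous functions $x_i=\int_{-\infty}^0e^{a_it}y(t)\,dt$ separate the points of $\mathcal U$, because the $a_i$ accumulate inside the half-plane where the Laplace transform is analytic. Given $\varepsilon>0$, there are therefore polynomials $\tilde\rho,\tilde w$ in finitely many variables $x_1,\dots,x_{N_0}$, with $N_0\ge n$, that approximate $\rho(0),w(0)$ within $\varepsilon$ on $\mathcal U$. For $N\ge N_0$ define
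$$h(x)=H\big(Y,\tilde\rho(x),\tilde w(x)\big).$$
This readout is $C^1$ and bounded by $R$.

Let $x(t)$ be a bounded entire solution of (2). Put $y=h(x)$, and let $(Y,\rho,w)$ be the bounded response of (8) to $y$. Each $x_i(t)$ is the above integral of the past of $y$. By uniform continuity of $H$ on compact sets, $y-H(Y,\rho,w)\to0$ uniformly as $\varepsilon\to0$. By Lemmas 4.3(1) and A.3, we can fix $\varepsilon<\varrho$, independently of $N$, so that $(Y,w)$ always stays within $2\varrho$ of $\hat K$.

Then $(Y,\tilde w(x))\in\mathcal N$ at all times, so $y=h_0(Y)$ exactly. By (5) we have $y=\omega\phi^t(m)$ for some $m\in\mathcal A$, and so $x=f\phi^t(m)$. Every forward trajectory of (2) is bounded, and its limit set consists of bounded entire solutions. It therefore converges to $f(\mathcal A)$.

It remains to check that we have a replica. By Lemma 4.3(2), $(Y,\tilde w(x))\in\mathcal N$ for $x\in f(\mathcal A)$. So $h=h_0(Y)$ near $f(\mathcal A)$, and $hf=\omega$ near $\mathcal A$. The normal displacement is measured by $\eta$ together with $\eta_i=x_i-f_i(\pi(Y))$ for $i>n$. These satisfy (5) and
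$$\dot\eta_i=-a_i\eta_i+O(|\eta|).$$
This triangular system gives uniform exponential normal contraction. ∎

### 4.5. Adding the unavoidable fixed points

*Proof of Theorem 2.8(b) when $r_*>0$.* We enlarge the source until both obstructions vanish.

If $g>0$, choose a new value in each interval $(s_j,s_{j+1})$ with $\epsilon_j=\epsilon_{j+1}$, and assign it the index $-\epsilon_j$. If $g=0$, choose two new values above $s_k$ and assign them the indices $-,+$. In both cases there are $r_*$ new values, and the enlarged sequence of indices alternates. Its sum is $1$, and $\sum_{j=1}^k\epsilon_j=1$ by the Poincaré–Hopf theorem. So half of the new indices have each sign.

Far from the origin, $\mathcal V$ is the negative gradient of $|m|^2/2$. Modify this function in disjoint small balls there, so as to create $r_*/2$ cancelling pairs of critical points of Morse indices $1$ and $2$ [16, Lemma 8.2]. We may assume that their Hessians have simple spectrum. Use the new negative gradient as the vector field in these balls, and enlarge $B$ to contain them.

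Modify $\omega$ near the new fixed points so that it takes the chosen values and its derivative annihilates no eigenvector. By Proposition 2.7, reversing the sign of $D\omega$ on the unstable eigenvector of one point of Morse index $1$ changes the twist. Choose this sign so that the twist is zero.

The new global attractor $\tilde{\mathcal A}$ is the union of $\mathcal A$ and the unstable manifolds of the new points. We check observability on it. Near a new point, the map $m\mapsto(\omega\phi^{-\tau}(m))_{0\le\tau\le1}$ is an injective immersion, because the linearisation there is observable. Points of the unstable manifold flow backwards into this neighbourhood, and their past observations converge to the corresponding new value. No point of $\mathcal A$ has such a past. If it did, its backward limit points would have constant past observations. They would then be fixed points by observability, and their value would not be among the $s_j$.

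The enlarged source is thus observable with $r_*=0$, so it has faithful replicas on the stated reservoirs, for a suitable $a_*$. Each is a replica of the original source. Its spurious fixed points are the images of the $r_*$ new points, and they are hyperbolic and unstable.

The set $\mathcal A$ and the new points form a Morse decomposition of $\tilde{\mathcal A}$. The limit set of any reservoir trajectory is an internally chain transitive subset of $f(\tilde{\mathcal A})$, so it lies in the image of a single Morse set [17]. Hence the defect is $r_*$. The stable manifolds of the spurious points have measure zero, which gives the last assertion. ∎

## 5. Illustration of the Obstructions

In each example we exhibit a faithful replica for one convenient observation function, which is then untwisted by Theorem 2.8(a). Proposition 2.7 gives the twist of the others.

### 5.1. The Lorenz-63 system

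The experiment in [1] uses the system
$$\dot\xi=10(\upsilon-\xi),\qquad\dot\upsilon=\xi(28-\zeta)-\upsilon,\qquad\dot\zeta=\xi\upsilon-\tfrac83\zeta,$$
which points into all large spheres about $(0,0,38)$. At $m_\pm=(\pm6\sqrt2,\pm6\sqrt2,27)$ the characteristic polynomial is $\lambda^3+\frac{41}3\lambda^2+\frac{304}3\lambda+1440$. These points therefore have index $+1$ and no positive real eigenvalue. The origin has index $-1$ and one positive eigenvalue, with eigenvector $v=(20,9+\sqrt{1201},0)$.

**Proposition 5.1.** Let $\omega$ take distinct values at the three fixed points, and let $D\omega(0)v\ne0$. Then $r_*=0$ if $\omega(0)$ lies between $\omega(m_-)$ and $\omega(m_+)$ and
$$\big(\omega(m_+)-\omega(m_-)\big)\,D\omega(0)v>0 .$$
Otherwise $r_*=2$.

*Proof.* If $\omega(0)$ is not the middle value, then $g=2$. For the remaining case, we follow Pecora and Carroll [18] and consider
$$F(x,z)=\big(10(\upsilon-\xi),\ z(28-\zeta)-\upsilon,\ z\upsilon-\tfrac83\zeta\big).$$
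This reservoir is contracting for the quadratic form $\xi^2/10+\upsilon^2+\zeta^2$. For every input,
$$\tfrac12\tfrac d{dt}\big(\upsilon^2+(\zeta-28)^2\big)=-\upsilon^2-\tfrac83\zeta(\zeta-28).$$
So $\upsilon$, and hence $\xi$, eventually obeys a bound independent of the input.

Let $h$ equal $\xi$, cut off beyond that bound. Every trajectory of (2) is then eventually a Lorenz trajectory, so we have a faithful replica with $f$ the identity. Hence $\xi$ is untwisted, and replacing $z$ by $-z$ shows that $-\xi$ is too. Now apply Proposition 2.7 to $\omega$ and whichever of $\pm\xi$ gives the same ordering. ∎

The function $\xi$ itself fails to be observable at the origin, but every observable $\omega$ that is $C^1$ close to it admits faithful linear replicas. The function $3\xi-2\upsilon$ takes the same values as $\xi$ at all three fixed points, and it is twisted. Neither it nor any $C^1$ close function admits a faithful replica on any contracting reservoir.

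### 5.2. The van der Pol oscillator

Consider $\ddot\xi-\mu(1-\xi^2)\dot\xi+\xi=0$ with $\mu>0$. Here $\mathcal A$ is the closed disc bounded by the limit cycle. The origin is the only fixed point, so $g=0$.

**Proposition 5.2.** For $\mu\ne2$ the source with $\omega=\xi-\dot\xi$ is observable. It has $r_*=0$ if $\mu<2$, and $r_*=2$ if $\mu>2$.

*Proof.* Two solutions in $\mathcal A$ with the same past observations differ by a multiple of $e^t$. By analyticity this holds for all time, so by boundedness they coincide. Likewise, an unobserved nonzero solution of the variational equation is a multiple of $e^t$. Substituting it gives
$$2-\mu+\mu\big(\xi^2+\tfrac d{dt}\xi^2\big)=0\qquad(t\le0).$$
Boundedness forces $\xi^2$ to be constant. So the orbit is the origin and $\mu=2$. This proves observability.

In Liénard coordinates the system is $\dot\xi=\upsilon-\Lambda(\xi)$, $\dot\upsilon=-\xi$, where $\Lambda=\mu(\xi^3/3-\xi)$. It has the form (2) with the stable linear reservoir $F=(\upsilon-\xi+z,-\xi)$ and the readout $\omega_0=\xi-\Lambda(\xi)$. Alter $\Lambda$ for large $|\xi|$, keeping it odd and increasing there, so that $\omega_0$ is bounded. By Liénard's theorem the limit cycle is still unique, so by the Poincaré–Bendixson theorem the replica is faithful. Hence $\omega_0$ is untwisted.

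For $\mu<2$ the origin has no real eigenvalue, so $\omega$ is untwisted by Proposition 2.7. For $\mu>2$ its eigenvalues satisfy $0<\lambda_-<1<\lambda_+$. On the eigenvectors normalised by $\xi=1$, the derivative $D\omega_0$ takes the value $1+\mu$, while $D\omega$ takes the values $1-\lambda_\pm$. Exactly one sign differs, so $\omega$ is twisted. ∎

The oscillator has no bifurcation at $\mu=2$. Its unstable focus merely becomes an unstable node. Yet past this value every replica has trajectories that fail to converge to the copy of the attractor.

## 6. Conclusions

We have determined when an autonomous contracting reservoir with scalar feedback can have the attractor of an observable source as its entire long term behaviour. The indices of the fixed points must alternate and the twist must vanish. Neither nonlinearity nor additional neurons can remove these obstructions. When they are absent, large symmetric linear reservoirs already suffice. When they are present, the least possible defect is $r_*$, and it is attained with no spurious attractor.

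The construction gives no useful bound on the number of neurons, and it does not show that least squares training finds the readout. Both questions remain open. Our obstruction proofs also use boundedness of the readout, as holds for the tanh readouts of [1], and we do not know whether an unbounded readout can overcome the twist.

## Appendix

**Lemma A.1.** For an observable source and all large $n$, the map $\bar f$ embeds a neighbourhood of $\mathcal A$ and satisfies (4).

*Proof.* A continuous function of exponential growth rate below $a_*$ vanishes if its Laplace transform vanishes at every $a_i$. By observability, each unit tangent vector over $\mathcal A$ therefore has nonzero image under some $Df_i$. By compactness, $\bar f$ is an immersion along $\mathcal A$ for some $n$. For this and all larger $n$, it separates distinct pairs in a fixed neighbourhood of the diagonal of $\mathcal A\times\mathcal A$. The remaining pairs form a compact set, and each is separated by some $f_i$. So for large $n$ the map $\bar f$ is injective on $\mathcal A$, and hence embeds a neighbourhood of it.

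We have $\bar f(m)\in\mathbb Re$ exactly when the functions $a_if_i-a_1f_1$, $i\le n$, vanish at $m$. Suppose that their derivatives at $m_j$ annihilate $v$ for every $i$. Then $D\omega(m_j)e^{-J_j\tau}v$ is constant in $\tau$. Differentiating and using observability gives $J_jv=0$, so $v=0$. Finitely many of these functions therefore have $m_j$ as an isolated common zero.

If all the functions vanish at $m\in\mathcal A$, then the past observations of $m$ are constant. So $m$ and $\phi^{-t}(m)$ have the same past, and $m$ is fixed. Compactness of $\mathcal A$ with neighbourhoods of the $m_j$ removed now gives (4). ∎

**Lemma A.2.** For large $\kappa$, the controller $(h_0,-\kappa w)$ satisfies $\dot W\le-cW$ near $\hat K$ for some $c>0$, where $W=|Y-\bar f(\pi(Y)+w)|^2$.

*Proof.* Put $\bar m=\pi(Y)$, $\Delta=\bar f(\bar m+w)-\bar f(\bar m)$ and $Q=\Delta-D\bar f(\bar m)w$. Since $\eta$ is orthogonal to the image of $D\bar f(\bar m)$,
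$$W=|\eta|^2+|\Delta|^2-2\eta\cdot Q .$$
Near $\hat K$ this is comparable to $|\eta|^2+|w|^2$. The velocity of $\bar m$ is bounded independently of $\kappa$, so
$$\dot\Delta=-\kappa D\bar f(\bar m+w)w+O(|w|).$$
As $\bar f$ is an immersion, it follows that $\frac d{dt}|\Delta|^2\le-(c_1\kappa-c_2)|w|^2$, with $c_1,c_2>0$ independent of $\kappa$. Fix $\kappa>\max(1,c_2/c_1)$.

Since $\bar f$ is $C^3$, both $Q$ and $\dot Q$ are $O(|w|^2)$. Also $\dot\eta=O(|\eta|)$, because $\dot\eta$ is a $C^1$ function of $Y$ that vanishes where $\eta=0$. The derivative of the cross term is therefore $O(|\eta||w|^2)$. Together with (5), this proves the lemma. ∎

**Lemma A.3.** Let $\mathcal Z_\varepsilon$ be families of curves $\mathbb R\to\mathbb R^d$ that are invariant under time translation, and are bounded and Lipschitz uniformly in $\varepsilon$. Suppose that every locally uniform limit of curves from $\mathcal Z_\varepsilon$, as $\varepsilon\to0$, lies in a closed set $Z$. Then each open neighbourhood of $Z$ contains all curves of $\mathcal Z_\varepsilon$ for small $\varepsilon$.

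*Proof.* Otherwise, after translation, there is a sequence of curves with $\varepsilon\to0$ whose values at time $0$ lie outside the neighbourhood. By the Arzelà–Ascoli theorem a subsequence converges locally uniformly, and its limit does not lie in $Z$. ∎
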